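# CODERIVATIVE OPTIMALITY CONDITIONS WITHOUT ALLIEDNESS FOR SHARP EFFICIENCY IN VECTOR OPTIMIZATION WITH VARIABLE ORDERING STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weak sharp nondominated points, with linear growth, of set-valued maps with locally closed graph between Asplund spaces. For an arbitrary variable ordering structure we prove a multiplier rule that involves only the coderivative of the objective and needs no alliedness condition. The multipliers lie in an explicit set determined by the ordering. For semialgebraic orderings on Euclidean spaces this is the smallest closed convex set that works for all objectives. In finite dimensions we characterize the orderings for which every Fréchet normal to the solution set always has a multiplier in the dual of the reference cone. For robust efficiency, with locally closed graphs and a normally compact common cone, we split the known condition into two inclusions and remove two of its hypotheses.

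**Keywords:** vector optimization · variable ordering structure · sharp efficiency · coderivative · necessary optimality conditions

**Mathematics Subject Classification (2020):** 90C29 · 49J52 · 49J53

## 1 Introduction

In vector optimization with variable ordering structure, the ordering cone changes from point to point (see [1, 8]). We use the model of Durea, Strugariu and Tammer [7], in which the objective $F$ and the ordering map $K$ both act from $X$ to $Y$.

Florea [9] introduced sharp and robust efficiency in this model. Her main result on sharp efficiency, [9, Theorem 4.4], concerns a weak sharp point $(\bar x,\bar y)$ in Asplund spaces. It states that every sufficiently small Fréchet normal $t^*$ to $F^{-1}(\bar y)$ at $\bar x$ satisfies
$$t^*\in D_N^*F(\bar x,\bar y)(y^*)+D_N^*K(\bar x,0)(y^*) \tag{1.1}$$
for some $y^*\in K(\bar x)^*$ with $\|y^*\|\le1$. Both graphs must be locally closed, $K$ must be lower semicontinuous at $\bar x$, and $F$ and $K$ must be allied in the sense of Penot [14]. Alliedness remains a tool in recent work on this model [4].

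Two related results need no such qualification. One is the rule for a constant cone, due to Durea and Strugariu [6] (see [13] for scalar problems). The other is the normal cone estimate for metrically subregular maps (see [11] and the survey [15]), which gives no positivity of $y^*$. Example 2.4 shows that the variable case does not follow by freezing the cone.

Our main result, Theorem 4.1, gives
$$t^*\in D_N^*F(\bar x,\bar y)(y^*),\qquad y^*\in M, \tag{1.2}$$
in Asplund spaces, for $F$ with locally closed graph and for every ordering map $K$. It also covers limiting normals $t^*$. The set $M$ is explicit, and it lies in $K(\bar x)^*$ exactly when $K$ is lower semicontinuous at $\bar x$. The general form of the theorem contains [9, Theorem 4.4]. Removing the last term of (1.1) matters, because for some continuous $K$ that term makes (1.1) true for every objective (Example 4.3).

We then determine how far (1.2) can be improved. For semialgebraic $K$, no smaller closed convex set can replace $M$ (Theorem 4.5). For arbitrary $K$ in finite dimensions, the rule for Fréchet normals holds with multipliers in $K(\bar x)^*$ for all objectives if and only if $K$ satisfies a condition along Lipschitz arcs (Theorem 4.7). This condition is strictly weaker than lower semicontinuity.

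Section 2 presents the efficiency notions and the set $M$, and Section 3 collects the tools. Section 4 proves the results above and treats nonzero multipliers. Section 5 strengthens the theorem of [9] on robust efficiency.

## 2 Concepts of efficiency and the multiplier set

Throughout, $X\ne\{0\}$ and $Y$ are real Banach spaces. Open and closed balls are written $B(x,r)$ and $D(x,r)$, and $D_X$ is the closed unit ball. Products carry the sum norm, so their duals carry the maximum norm. The positive dual of a cone $Q$ is $Q^*$.

We fix $K:X\rightrightarrows Y$ whose values are closed, convex, pointed cones different from $\{0\}$. It is *lower semicontinuous* at $\bar x$ if $d(k,K(x))\to0$ as $x\to\bar x$ for each $k\in K(\bar x)$. For $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Gr}F$ we put $W:=F^{-1}(\bar y)$.

**Definition 2.1** *The point $(\bar x,\bar y)$ is called:*

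*(i) locally nondominated [7] if $(F(x)-\bar y)\cap(-K(x))\subset\{0\}$ for all $x$ near $\bar x$;*

*(ii) locally robust efficient [9] if $(F(x)-\bar y)\cap(-K(u))\subset\{0\}$ for all $x,u$ near $\bar x$;*

*(iii) weakly sharp with rate $\kappa\in(0,\infty)$ if, for each $\beta\in(0,\kappa)$,*
$$d(y-\bar y,-K(x))\ge\beta\, d(x,W) \tag{2.1}$$
*for all $(x,y)\in\operatorname{Gr}F$ near $(\bar x,\bar y)$.*

**Remark 2.2** A weak $\psi$-sharp local nondominated point in the sense of [9] satisfies $d(y-\bar y,-K(x))\ge\alpha\psi(d(x,W))$ for $x$ near $\bar x$ and all $y\in F(x)$, where $\alpha>0$ and $\psi(0)=0$. The optimality conditions of [9] assume $\psi'(0)>0$, and then (iii) holds with $\kappa=\alpha\psi'(0)$. Without differentiability, (iii) holds for any finite positive $\kappa\le\alpha\liminf_{s\downarrow0}\psi(s)/s$.

We scalarize with all nearby cones at once. For $r>0$ and $v\in Y$, let
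$$p_r(v):=\sup_{0<\|x-\bar x\|<r}d(v,-K(x)),\qquad p(v):=\lim_{r\downarrow0}p_r(v),$$
$$M:=\{y^*\in Y^*\mid \langle y^*,v\rangle\le p(v)\ \text{ for all } v\in Y\}.$$
If $K$ is constantly equal to $Q$, then $M=Q^*\cap D_{Y^*}$.

**Lemma 2.3** *The functions $p_r$ and $p$ are sublinear, and $0\le p\le p_r\le\|\cdot\|$. The set $M$ is a weak\* closed convex subset of $D_{Y^*}$. Moreover, $M\subset K(\bar x)^*$ if and only if $K$ is lower semicontinuous at $\bar x$.*

**Proof.** Each $d(\cdot,-K(x))$ is sublinear and lies between $0$ and the norm. These properties pass to suprema and pointwise limits, which gives the first two assertions. By the Hahn–Banach theorem, $p$ is the support function of $M$. Hence $M\subset K(\bar x)^*$ means that $p(-k)=0$ for all $k\in K(\bar x)$. Finally, $p(-k)=\limsup_{x\to\bar x,\,x\ne\bar x}d(k,K(x))$. $\square$

**Example 2.4** Let $X=\mathbb R$, $Y=\mathbb R^2$, $\bar x=0$, $\bar y=0$, and
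$$K(x)=\mathbb R_+(1,\sqrt{|x|}),\qquad F(x)=\{(-|x|^{1/4},0)\}.$$
The distance from $F(x)$ to $-K(x)$ is $|x|^{3/4}(1+|x|)^{-1/2}$, so the origin is weakly sharp with every rate. Since $F(x)\subset-K(0)$, it is neither weakly sharp nor Pareto minimal for the frozen cone $K(0)$. The cones $K(x)$ with $x$ near $0$ have only the origin in common, while $M=K(0)^*\cap D_{Y^*}$.

## 3 Tools of variational analysis

We follow [12]. For a subset $\Omega$ of an Asplund space $Z$, the Fréchet normal cone $\widehat N(\Omega,\omega)$ consists of all $\xi\in Z^*$ with $\langle\xi,\omega'-\omega\rangle\le o(\|\omega'-\omega\|)$ as $\omega'\to\omega$ in $\Omega$. If $\Omega$ is closed around $\bar\omega$, the limiting cone $N(\Omega,\bar\omega)$ consists of the weak\* limits of sequences $\xi_n\in\widehat N(\Omega,\omega_n)$ with $\omega_n\to\bar\omega$ in $\Omega$. The Fréchet coderivative is
$$\widehat D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))\},$$
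and $D_N^*F$ is defined in the same way from $N$. Bounded sequences in $Z^*$ have weak\* convergent subsequences.

By [12, Corollary 1.96], every $w^*\in\widehat N(W,w)\cap D_{X^*}$ satisfies
$$\langle w^*,x-w\rangle\le d(x,W)+o(\|x-w\|)\quad\text{as }x\to w. \tag{3.1}$$
Let $N_1(W,\bar x)$ be the set of weak\* limits of sequences $w_n^*\in\widehat N(W,w_n)\cap D_{X^*}$ with $w_n\to\bar x$ in $W$. It contains $\widehat N(W,\bar x)\cap D_{X^*}$ and generates the cone $N(W,\bar x)$. If $\dim X<\infty$, it equals $N(W,\bar x)\cap D_{X^*}$.

The first lemma is a standard combination of Ekeland's principle and the fuzzy sum rule.

**Lemma 3.1** *Let $Z$ be Asplund, let $\varphi:Z\to\mathbb R$ be convex and Lipschitz, and let $\omega_0\in\Omega$ and $\varepsilon,\rho>0$. Suppose that $\Omega\cap D(\omega_0,\rho)$ is closed and*
$$\varphi(\omega_0)<\inf_{\Omega\cap D(\omega_0,\rho)}\varphi+\varepsilon\rho .$$
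*Then for every open set $O\supset\Omega\cap B(\omega_0,\rho)$ there are $\omega\in\Omega\cap B(\omega_0,\rho)$, $\omega'\in O$ and $\xi\in\partial\varphi(\omega')$ with $d(-\xi,\widehat N(\Omega,\omega))\le2\varepsilon$.*

**Proof.** Ekeland's principle gives a point $\hat\omega$ that minimizes $\varphi+\varepsilon\|\cdot-\hat\omega\|$ on $\Omega\cap D(\omega_0,\rho)$ and satisfies $\varepsilon\|\hat\omega-\omega_0\|\le\varphi(\omega_0)-\varphi(\hat\omega)<\varepsilon\rho$. The fuzzy sum rule [12, Theorem 2.33] gives $\omega\in\Omega$ and $\omega'$, both arbitrarily close to $\hat\omega$, such that $0\in\partial\varphi(\omega')+\widehat N(\Omega,\omega)+2\varepsilon D_{Z^*}$. $\square$

Let $G:X\rightrightarrows Y$ with $0\in G(\bar x)$. Consider sequences $(x_n,y_n)\to(\bar x,\bar y)$ in $\operatorname{Gr}F$ and $(u_n,z_n)\to(\bar x,0)$ in $\operatorname{Gr}G$, together with
$$x_n^*\in\widehat D^*F(x_n,y_n)(y_n^*),\qquad u_n^*\in\widehat D^*G(u_n,z_n)(z_n^*). \tag{3.2}$$
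The maps $F$ and $G$ are *allied* if, for all such sequences, $\|(x_n^*+u_n^*,y_n^*,z_n^*)\|\to0$ implies $\|x_n^*\|\to0$. This is the alliedness at $(\bar x,\bar y,0)$ of the sets
$$C_1:=\{(x,y,z)\mid y\in F(x)\},\qquad C_2:=\{(x,y,z)\mid z\in G(x)\}.$$
The next lemma isolates the limiting argument of [9, Theorem 4.4].

**Lemma 3.2** *Let $X,Y$ be Asplund, and let $F,G$ be allied, with graphs closed around $(\bar x,\bar y)$ and $(\bar x,0)$. If $(t^*,-y^*,-y^*)\in N(C_1\cap C_2,(\bar x,\bar y,0))$, then*
$$t^*\in D_N^*F(\bar x,\bar y)(y^*)+D_N^*G(\bar x,0)(y^*).$$

**Proof.** We use [5, Theorem 4.1], in the form recorded in [9, Section 3]. For $\omega\in C_1\cap C_2$ near $(\bar x,\bar y,0)$ and $\varepsilon>0$, it places every Fréchet normal to $C_1\cap C_2$ at $\omega$ within $\varepsilon$ of $\widehat N(C_1,\omega_1)+\widehat N(C_2,\omega_2)$ for some $\omega_i\in C_i\cap B(\omega,\varepsilon)$. Hence there are sequences as in (3.2) for which $(x_n^*+u_n^*,y_n^*,z_n^*)$ converges weak\* to $(t^*,y^*,y^*)$. In particular, this sequence is bounded.

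If $\|x_n^*\|\to\infty$ along a subsequence, division by $\|x_n^*\|$ contradicts alliedness. So $(x_n^*)$ and $(u_n^*)$ are bounded, and we pass to weak\* convergent subsequences. $\square$

**Lemma 3.3** *If $\dim Y<\infty$ and $\operatorname{Gr}K$ is closed around $(\bar x,0)$, then*
$$\theta(x):=\sup\{d(k,K(\bar x))\mid k\in K(x)\cap D_Y\}\to0\quad\text{as }x\to\bar x,$$
*and $0\in\widehat D^*K(\bar x,0)(y^*)$ for every $y^*\in K(\bar x)^*$.*

**Proof.** Let $x_n\to\bar x$ and $k_n\in K(x_n)\cap D_Y$. Local closedness, applied to $(x_n,\lambda k_n)$ with a small $\lambda>0$, puts every cluster point of $(k_n)$ in $K(\bar x)$. Compactness of $D_Y$ gives $\theta(x)\to0$. The second assertion follows because $-\langle y^*,k\rangle\le\|y^*\|\theta(x)\|k\|$ for $k\in K(x)$ and $y^*\in K(\bar x)^*$. $\square$

The last tool is a viability result of the type proved by Haddad [10]. Related constructions of descent curves appear in [3]. We prove the version that we need.

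**Lemma 3.4** *Let $Z$ be reflexive, let $E\subset Z$ be weakly closed with $0\in E$, and let $\Gamma\subset Z$ be nonempty, closed, bounded and convex. Let $T>0$. Suppose that for all $s\in[0,T]$ and $\omega\in E\cap s\Gamma$ there are arbitrarily small $\lambda>0$ with $(\omega+\lambda\Gamma)\cap E\neq\emptyset$. Then there is $\omega:[0,T]\to E$ with $\omega(0)=0$ and*
$$\omega(s')-\omega(s)\in(s'-s)\Gamma\qquad(0\le s\le s'\le T). \tag{3.3}$$

**Proof.** Fix $n$, and call $\lambda\in(0,1/n]$ admissible at $\omega$ if $(\omega+\lambda\Gamma)\cap E\ne\emptyset$. Start from $s_0=0$ and $\omega_0=0$. While $s_j\le T$, choose $\lambda_j$ admissible at $\omega_j$ and larger than half the supremum of the admissible values. Set $s_{j+1}=s_j+\lambda_j$ and take $\omega_{j+1}\in(\omega_j+\lambda_j\Gamma)\cap E$. By convexity, $\omega_i-\omega_j\in(s_i-s_j)\Gamma$ for $i\ge j$.

Suppose that the process never stops. Then $s_j\uparrow s_\infty\le T$ and $\omega_j\to\omega_\infty\in E$, with $\omega_\infty-\omega_j\in(s_\infty-s_j)\Gamma$ for all $j$. Some $\lambda<1/n$ is admissible at $\omega_\infty$, so $s_\infty-s_j+\lambda$ is admissible at $\omega_j$ for large $j$. Then $\lambda_j>\lambda/2$ for large $j$, which is impossible.

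Affine interpolation of the finitely many nodes gives a map $\omega^n$ on $[0,T]$ that satisfies (3.3), with $d(\omega^n(s),E)=O(1/n)$. These maps vanish at $0$ and have a common Lipschitz constant. A diagonal subsequence converges weakly at all rational points, hence at all points. The limit has the required properties, since $E$ and $\Gamma$ are weakly closed. $\square$

## 4 Optimality conditions for sharp nondominated points

Call $G$ an *allied submap* of $K$ if $0\in G(x)\subset K(x)$ for all $x$, the graph of $G$ is closed around $(\bar x,0)$, and $F,G$ are allied. The map $G\equiv\{0\}$ is always an allied submap, because its coderivatives take only the value $\{0\}$.

**Theorem 4.1** *Let $X,Y$ be Asplund spaces, let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)$, and let $(\bar x,\bar y)$ be weakly sharp with rate $\kappa$. Let $t^*\in\kappa N_1(W,\bar x)$.*

*(i) There is $y^*\in M$ such that*
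$$t^*\in D_N^*F(\bar x,\bar y)(y^*). \tag{4.1}$$

*(ii) More generally, for every allied submap $G$ of $K$ there is $y^*\in M$ such that*
$$t^*\in D_N^*F(\bar x,\bar y)(y^*)+D_N^*G(\bar x,0)(y^*). \tag{4.2}$$

**Proof.** Part (i) is the case $G\equiv\{0\}$ of (ii). Put $\Omega=C_1\cap C_2$ and $\bar\omega=(\bar x,\bar y,0)$. Choose $\beta_n\in(0,\kappa)$ with $\beta_n\to\kappa$. Choose $r_n\downarrow0$ such that $\Omega\cap D(\bar\omega,2r_1)$ is closed and (2.1) holds with $\beta_n$ on $\operatorname{Gr}F\cap(B(\bar x,r_n)\times B(\bar y,r_n))$.

For $(x,y,z)\in\Omega$ with $(x,y)$ in this product of balls, we have
$$\beta_nd(x,W)\le p_{r_n}(y+z-\bar y). \tag{4.3}$$
Indeed, the left side vanishes if $x=\bar x$. Otherwise, $z+K(x)\subset K(x)$ gives
$$d(y-\bar y,-K(x))\le d(y+z-\bar y,-K(x))\le p_{r_n}(y+z-\bar y).$$

Take $w_n\to\bar x$ in $W$ and $w_n^*\in\widehat N(W,w_n)\cap D_{X^*}$ such that $\kappa w_n^*\to t^*$ weak\*. After passing to a subsequence of $(w_n,w_n^*)$, we have $\|w_n-\bar x\|<r_n$. By (3.1), there is $\rho_n\in(0,r_n)$ such that $D(w_n,\rho_n)\subset B(\bar x,r_n)$ and
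$$\beta_n\langle w_n^*,x-w_n\rangle\le\beta_nd(x,W)+r_n\|x-w_n\|\quad\text{on }D(w_n,\rho_n).$$
Set $\omega_n^0=(w_n,\bar y,0)$. By (4.3), the convex Lipschitz function
$$\varphi_n(x,y,z):=p_{r_n}(y+z-\bar y)-\beta_n\langle w_n^*,x-w_n\rangle+r_n\|x-w_n\| \tag{4.4}$$
is nonnegative on $\Omega\cap D(\omega_n^0,\rho_n)$, and it vanishes at $\omega_n^0$.

Every subgradient of $\varphi_n$ has the form $(-\beta_nw_n^*+a^*,v^*,v^*)$, where $\|a^*\|\le r_n$ and $v^*\le p_{r_n}$ on $Y$. Lemma 3.1 with $\varepsilon=r_n$ therefore gives $\omega_n\to\bar\omega$ in $\Omega$ and $v_n^*\le p_{r_n}$ such that
$$d\big((\beta_nw_n^*,-v_n^*,-v_n^*),\widehat N(\Omega,\omega_n)\big)\le3r_n. \tag{4.5}$$
Since $\|v_n^*\|\le1$, a subsequence of $(v_n^*)$ converges weak\* to some $y^*$. For each $v\in Y$ we have $\langle y^*,v\rangle\le\lim_np_{r_n}(v)=p(v)$, so $y^*\in M$. By (4.5), $(t^*,-y^*,-y^*)\in N(\Omega,\bar\omega)$, and Lemma 3.2 gives (4.2). $\square$

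By Remark 2.2 and Lemma 2.3, the choice $G=K$ recovers [9, Theorem 4.4]. Part (i), combined with Lemmas 2.3 and 3.3, gives the following statement without alliedness.

**Corollary 4.2** *In the setting of Theorem 4.1, let $K$ be lower semicontinuous at $\bar x$. Then (4.1) holds with some $y^*\in K(\bar x)^*\cap D_{Y^*}$. If also $\dim Y<\infty$ and $\operatorname{Gr}K$ is closed around $(\bar x,0)$, then $0\in\widehat D^*K(\bar x,0)(y^*)$, so (1.1) holds as well.*

**Example 4.3** Take $K$ from Example 2.4. For $x>0$, its graph is a smooth surface near $(x,x^{1/4},x^{3/4})$, with normal line spanned by $(1,2x^{3/4},-2x^{1/4})$. Letting $x\downarrow0$ gives $D_N^*K(0,0)(0)=\mathbb R$. Thus (1.1) holds with $y^*=0$ for every objective and every $t^*$.

In contrast, for the objective $f(x)=(x,0)$, Corollary 4.2 requires $t^*=y_1^*\ge0$. This fails for $t^*<0$, which proves that the origin is not weakly sharp for $f$.

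The corollary also applies to the map $F$ of Example 2.4. That map is not allied with $K$, because $\widehat D^*F(0,0)(0)=\mathbb R$.

**Remark 4.4** For smooth objectives the new condition is also sufficient. Let $Y$ and $K$ be as in the last part of Corollary 4.2, let $F=f$ be strictly differentiable at $\bar x$, and let $W=\{\bar x\}$. The condition reads
$$\kappa D_{X^*}\subset\nabla f(\bar x)^*(K(\bar x)^*\cap D_{Y^*}).$$
Taking support functions gives $\kappa\|u\|\le d(\nabla f(\bar x)u,-K(\bar x))$ for all $u$. Since $d(v,-K(\bar x))\le d(v,-K(x))+2\theta(x)\|v\|$, the point is weakly sharp with the same rate $\kappa$.

We next show that $M$ is optimal for two classes of ordering maps, both of which contain discontinuous maps.

**Theorem 4.5** *Assume one of the following:*

*(a) $X,Y$ are Euclidean spaces and $\operatorname{Gr}K$ is semialgebraic;*

*(b) $X,Y$ are Asplund and $K$ is constant on each open half-line issuing from $\bar x$.*

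*Let $M'\subset Y^*$ be weak\* closed and convex. Suppose that Theorem 4.1(i) holds with $M'$ in place of $M$, for all $F$ and $\kappa$ and all $t^*\in\kappa D_{X^*}\cap\widehat N(W,\bar x)$. Then $M\subset M'$. In particular, $M'=K(\bar x)^*$ has this property if and only if $K$ is lower semicontinuous at $\bar x$.*

**Proof.** The objective $F\equiv Y$ shows that $0\in M'$. If $M\not\subset M'$, separation gives $v\in Y$ and $\kappa$ with
$$0\le\sup_{y^*\in M'}\langle y^*,v\rangle<\kappa<p(v).$$
Then $\bar x$ lies in the closure of $A:=\{x\ne\bar x\mid d(v,-K(x))>\kappa\}$.

There is a $C^1$ arc $\gamma:[0,T]\to X$ with $\gamma(0)=\bar x$, $\|\gamma'\|\equiv1$ and $\gamma((0,T])\subset A$. In case (b), take a segment. In case (a), $A$ is semialgebraic, and the Nash curve selection lemma [2, Proposition 8.1.13] gives an analytic curve that starts at $\bar x$ and then lies in $A$. Its unit tangent has a limit at the initial point, so its parametrization by arc length is $C^1$ near that point.

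Define $\operatorname{Gr}F=\{(\gamma(s),\bar y+sv)\mid0\le s\le T\}$. This graph is compact, and $W=\{\bar x\}$ because $v\neq0$. The point $(\bar x,\bar y)$ is weakly sharp with rate $\kappa$, since
$$d(sv,-K(\gamma(s)))\ge\kappa s\ge\kappa\|\gamma(s)-\bar x\|.$$
A Fréchet normal $(x^*,-y^*)$ to the graph at a parameter $s<T$ satisfies $\langle x^*,\gamma'(s)\rangle\le\langle y^*,v\rangle$. Since $\gamma'$ is norm continuous, limiting normals at $(\bar x,\bar y)$ satisfy this inequality with $s=0$.

Choose $t^*$ with $\|t^*\|=\kappa=\langle t^*,\gamma'(0)\rangle$. Every $y^*$ satisfying (4.1) then has $\langle y^*,v\rangle\ge\kappa$ and so lies outside $M'$. This is a contradiction. The last assertion follows from Lemma 2.3 and Theorem 4.1. $\square$

For general $K$, lower semicontinuity is no longer necessary. The following condition takes its place.

**Definition 4.6** *Let $Q\subset Y$ be a closed convex cone and $T>0$. A directed arc is a Lipschitz map $\gamma:[0,T]\to X$ with $\gamma(0)=\bar x$ such that, for some $a^*\in X^*$, $\langle a^*,\gamma(s)-\bar x\rangle=s$ for all $s$. A $Q$-increasing path is a Lipschitz map $k:[0,T]\to Y$ with $k(0)=0$ and $k(s')-k(s)\in Q$ for $s\le s'$. We say that $K$ recovers $Q$ along arcs if, for all such $T$, $\gamma$ and $k$,*
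$$\liminf_{s\downarrow0}\frac{d(k(s),K(\gamma(s)))}{s}=0 .$$

The case of main interest is $Q=K(\bar x)$.

**Theorem 4.7** *Let $X,Y$ be reflexive and let $Q\subset Y$ be a closed convex cone. In (b) and (c) below, $(F,\kappa,t^*)$ ranges over all triples such that:*

- *$\operatorname{Gr}F\cap D((\bar x,\bar y),\rho)$ is weakly closed for some $\rho>0$;*
- *$(\bar x,\bar y)$ is weakly sharp for $F$ with rate $\kappa$;*
- *$t^*\in\kappa D_{X^*}\cap\widehat N(W,\bar x)$.*

*Consider the following statements.*

*(a) $K$ recovers $Q$ along arcs.*

*(b) For every triple and every $\varepsilon>0$ there are $(x,y)\in\operatorname{Gr}F\cap B((\bar x,\bar y),\varepsilon)$ and $y^*\in Q^*\cap D_{Y^*}$ with*
$$t^*\in\widehat D^*F(x,y)(y^*+\varepsilon D_{Y^*})+\varepsilon D_{X^*}.$$

*(c) For every triple, (4.1) holds with some $y^*\in Q^*\cap D_{Y^*}$.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). If $X$ and $Y$ are finite dimensional, all three statements are equivalent.*

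**Proof.** Weak\* sequential compactness gives (b) $\Rightarrow$ (c). In finite dimensions, (c) $\Rightarrow$ (b) follows from the definition of $D_N^*F$. For the remaining implications we may take $\bar x=0$ and $\bar y=0$.

*(a) $\Rightarrow$ (b).* Suppose that (b) fails for some triple. Then $t^*\ne0$, and there are $c,\rho>0$ such that $\operatorname{Gr}F\cap D(0,\rho)$ is weakly closed and
$$d\big((t^*,-y^*),\widehat N(\operatorname{Gr}F,\omega)\big)>2c \tag{4.6}$$
for all $y^*\in Q^*\cap D_{Y^*}$ and $\omega\in\operatorname{Gr}F\cap B(0,\rho)$. Put
$$h(u,v):=d(v,-Q)-\langle t^*,u\rangle+c\|(u,v)\|.$$
Each subgradient of $h$ is within $c$ of $(-t^*,y^*)$ for some $y^*\in Q^*\cap D_{Y^*}$.

Let $\omega\in\operatorname{Gr}F\cap B(0,\rho)$. If $\omega$ were a local minimizer of $h(\cdot-\omega)$ on $\operatorname{Gr}F$, Lemma 3.1 with $\varepsilon=c/2$ and a small radius would contradict (4.6). Hence there are arbitrarily small $(u,v)$ with $\omega+(u,v)\in\operatorname{Gr}F$ and $h(u,v)<0$. For each of them, some $q\in Q$ satisfies
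$$\|v+q\|+c\|(u,v)\|<\lambda:=\langle t^*,u\rangle .$$
Thus $\lambda>0$ is arbitrarily small and $(u,v,q)\in\lambda\Gamma$, where
$$\Gamma:=\{(u,v,q)\in X\times Y\times Q\mid\langle t^*,u\rangle=1,\ \|v+q\|+c\|(u,v)\|\le1\}.$$

The set $\Gamma$ is nonempty, closed, bounded and convex. Points $(u,v,q)$ of $s\Gamma$ satisfy $\|(u,v)\|\le s/c$. So Lemma 3.4 applies with $E=(\operatorname{Gr}F\cap D(0,\rho))\times Y$ and $T=c\rho/2$. It gives a path $(\gamma,\eta,k)$ with $\eta(s)\in F(\gamma(s))$ and $\langle t^*,\gamma(s)\rangle=s$. By (3.3), $\gamma$ is a directed arc, $k$ is a $Q$-increasing path, and
$$\|\eta(s)+k(s)\|\le s-c\|\gamma(s)\|\le(1-c/\|t^*\|)s .$$

Relation (3.1), applied to $t^*/\kappa$, gives $\kappa d(\gamma(s),W)\ge s-o(s)$. Weak sharpness then gives $\liminf_{s\downarrow0}s^{-1}d(\eta(s),-K(\gamma(s)))\ge1$. Since
$$d(k(s),K(\gamma(s)))\ge d(\eta(s),-K(\gamma(s)))-\|\eta(s)+k(s)\|,$$
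the lower limit in Definition 4.6 is at least $c/\|t^*\|$. So (a) fails.

*(b) $\Rightarrow$ (a).* Suppose that (a) fails for $\gamma$, $a^*$ and $k$. After decreasing $T$, there is $c>0$ with $d(k(s),K(\gamma(s)))\ge cs$ on $[0,T]$. Let $\ell$ be a Lipschitz constant of $(\gamma,k)$, and define
$$\operatorname{Gr}F=\{(\gamma(s),-k(s))\mid0\le s\le T\}.$$
This graph is compact, hence weakly closed. Since $k(s)\ne0$ for $s>0$, we have $W=\{0\}$. The origin is weakly sharp with rate $\kappa=c/\ell$.

Take $t^*=\lambda a^*$ with $\lambda=\kappa/\|a^*\|$. Let $y^*\in Q^*$, and let $(x^*,-v^*)$ be a Fréchet normal to the graph at a parameter $s<T$. As $s'\downarrow s$,
$$\langle x^*,\gamma(s')-\gamma(s)\rangle+\langle v^*,k(s')-k(s)\rangle\le o(s'-s),$$
$$\langle t^*,\gamma(s')-\gamma(s)\rangle+\langle y^*,k(s')-k(s)\rangle\ge\lambda(s'-s).$$
Subtracting gives $\|(t^*-x^*,y^*-v^*)\|\ge\lambda/\ell$. Thus (b) fails for $\varepsilon<\min\{\lambda/\ell,\|\gamma(T)\|\}$. $\square$

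**Example 4.8** Every directed arc meets all small spheres centred at $\bar x$. Hence (a) holds whenever $K(x)\supset Q$ on a sequence of such spheres with radii tending to $0$, whatever $K$ is elsewhere.

For instance, on $X=\mathbb R^m$ let $K(x)=\mathbb R^2_+$ if $x=0$ or $1/\|x\|$ is an integer, and $K(x)=\mathbb R_+(1,1)$ otherwise. This map has closed graph and is not lower semicontinuous at $0$, yet (c) holds with $Q=K(0)$. In particular, Theorem 4.5 needs some assumption on $K$.

As noted in [9, Remark 4.5], the multiplier in (1.1) is not known to be nonzero. Theorem 4.10 of [9] obtains a nonzero multiplier for single-valued objectives with $W=\{\bar x\}$, assuming alliedness and a common interior point of the cones. We now remove the first three restrictions and weaken the fourth.

For a neighborhood $U$ of $\bar x$, put
$$\overline K:=\bigcap_{x\in U}K(x),\qquad K_\circ:=\bigcup_{r>0}\ \bigcap_{x\in B(\bar x,r)}K(x),$$
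so that $\overline K\subset K_\circ\subset K(\bar x)$. The cone $\overline K$ is *sequentially normally compact* (SNC) at $0$ if weak\* null sequences in $\overline K^*$ are norm null. This holds if $\dim Y<\infty$ or $\operatorname{int}\overline K\ne\emptyset$.

**Theorem 4.9** *Let $X,Y,F,\kappa$ be as in Theorem 4.1. Suppose also that $(\bar x,\bar y)$ is locally nondominated, that $\overline K\ne\{0\}$, and that $\overline K$ is SNC at $0$. Let $G$ be an allied submap of $K$, for example $G\equiv\{0\}$.*

*(i) Every $t^*\in\kappa N_1(W,\bar x)$ satisfies (4.2) with some $y^*\in K_\circ^*$ such that $0<\|y^*\|\le1$. If $\dim Y<\infty$, one can take $\|y^*\|=1$.*

*(ii) If $e\in\operatorname{int}\overline K$, every $t^*\in\kappa\|e\|^{-1}N_1(W,\bar x)$ satisfies (4.2) with some $y^*\in K_\circ^*$ such that $\langle y^*,e\rangle=1$. If $K$ is also lower semicontinuous at $\bar x$, then $K_\circ^*=K(\bar x)^*$.*

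**Proof.** (i) Keep the notation of the proof of Theorem 4.1. Take $r_1$ so small that $B(\bar x,r_1)\subset U$ and nondomination holds on this ball. Put
$$Q_n=\bigcap_{x\in B(\bar x,r_n)}K(x),\qquad q_n=d(\cdot,-Q_n),\qquad\lambda_n=r_n\rho_n/2,$$
and fix a unit vector $e_0\in\overline K$.

Replace the first term of (4.4) by $q_n(y+z-\bar y+\lambda_ne_0)$. Since $q_n(\cdot+\lambda_ne_0)\ge q_n\ge p_{r_n}$, the new function is nonnegative on $\Omega\cap D(\omega_n^0,\rho_n)$. Its value at $\omega_n^0$ is at most $\lambda_n<r_n\rho_n$.

The new first term is positive on $\Omega\cap D(\omega_n^0,\rho_n)$. Otherwise $\bar y-y=z+\lambda_ne_0+k$ for some $k\in Q_n$. This vector lies in $K(x)$ and is nonzero by pointedness, which contradicts nondomination.

Apply Lemma 3.1 with $\varepsilon=r_n$, taking for $O$ the set where that term is positive. Subgradients of $q_n$ at points outside $-Q_n$ are unit vectors of $Q_n^*$. We therefore obtain (4.5) with $v_n^*\in Q_n^*\subset\overline K^*$ and $\|v_n^*\|=1$.

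As before, a weak\* limit $y^*$ of a subsequence satisfies (4.2). It belongs to $K_\circ^*$, because the cones $Q_n$ increase to $K_\circ$. It is nonzero by the SNC property, and it has norm one if $\dim Y<\infty$.

(ii) Choose $\delta\in(0,\|e\|]$ with $D(e,\delta)\subset\overline K$. Give $Y$ the equivalent norm whose unit ball is the closed convex hull of $\{e,-e\}\cup\delta D_Y$. This norm is at least $\|\cdot\|/\|e\|$, so weak sharpness holds for it with rate $\kappa/\|e\|$. Its dual norm is $\max\{|\langle v^*,e\rangle|,\delta\|v^*\|\}$, which equals $\langle v^*,e\rangle$ on $\overline K^*$. The proof of (i) in this norm gives $\langle v_n^*,e\rangle=1$, and hence $\langle y^*,e\rangle=1$.

Finally, let $K$ be lower semicontinuous at $\bar x$, and let $k\in K(\bar x)$ and $\lambda>0$. For $x$ near $\bar x$ we have $d(k,K(x))<\lambda\delta$, so $k+\lambda e\in K(x)$. Thus $K_\circ$ is dense in $K(\bar x)$. $\square$

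**Remark 4.10** None of the three added hypotheses can be omitted. In each example below the origin is weakly sharp, only the named hypothesis fails, and $0\in D_N^*F(0,0)(y^*)$ forces $y^*=0$.

- *Nondomination:* $X=Y=\mathbb R$, $F\equiv\mathbb R$ and $K\equiv\mathbb R_+$.
- *$\overline K\neq\{0\}$:* $X=Y=\mathbb R$ and $F(x)=\{x\}$, with $K(x)=\mathbb R_+$ for $x\ge0$ and $K(x)=-\mathbb R_+$ for $x<0$.
- *SNC:* $X=\mathbb R$, $Y=\ell_2$, $K\equiv\mathbb R_+(2^{-j})_j$ and $\operatorname{Gr}F=\{0\}\times\{y\mid|y_j|\le4^{-j}\text{ for all }j\}$.

**Remark 4.11** A closed constraint $x\in S$ is handled by applying Theorems 4.1 and 4.9 to the restriction $F_S$ of $F$ to $S$. If $F$ has locally closed graph and is Lipschitz-like around $(\bar x,\bar y)$, then [12, Proposition 3.12] gives
$$D_N^*F_S(\bar x,\bar y)(y^*)\subset D_N^*F(\bar x,\bar y)(y^*)+N(S,\bar x).$$
The alternative hypothesis of [9, Theorem 4.11], that only $K$ be Lipschitz-like, is not enough. For $f(x)=x^{1/3}$, $S=\mathbb R_+$ and $K\equiv\mathbb R_+$, the origin is sharp, but $D_N^*f(0)(y^*)=\emptyset$ for all $y^*\ne0$.

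## 5 Optimality conditions for robust efficient points

Theorem 5.6 of [9] gives (1.1) with $t^*=0$ and $y^*\in\overline K^*\setminus\{0\}$ at a robust efficient point. Besides the hypotheses of the next theorem, it assumes that $\overline K\ne\{0\}$ and that $F$ or $K$ is sequentially normally bounded. Both assumptions can be dropped, and each term of the sum contains zero separately.

**Theorem 5.1** *Let $X,Y$ be Asplund spaces, let $\operatorname{Gr}F$ and $\operatorname{Gr}K$ be closed around $(\bar x,\bar y)$ and $(\bar x,0)$, and let $\overline K$ be SNC at $0$. If $(\bar x,\bar y)$ is locally robust efficient, there is $y^*\in\overline K^*\setminus\{0\}$ such that*
$$0\in D_N^*F(\bar x,\bar y)(y^*)\quad\text{and}\quad0\in D_N^*K(\bar x,0)(y^*).$$
*If $\dim Y<\infty$, one can take $y^*\in K(\bar x)^*$.*

**Proof.** If $\dim Y<\infty$, put $P=K(\bar x)$ and $G\equiv P$. Otherwise put $P=\overline K$ and $G=K$. In the second case, the Josefson–Nissenzweig theorem provides a weak\* null sequence of unit vectors in $Y^*$, so the SNC property forces $P\ne\{0\}$. In both cases $P$ is SNC at $0$, contains a unit vector $e$, and lies in $G(u)$ for $u\in U$.

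Let $\Omega=\operatorname{Gr}F\times\operatorname{Gr}G$, $\omega_0=(\bar x,\bar y,\bar x,0)$ and
$$\varphi_n(x,y,u,z)=\|y+z-\bar y+e/(2n^2)\|.$$
For large $n$, this function is positive on $\Omega\cap B(\omega_0,1/n)$. Indeed, a zero would give $\bar y-y\in G(u)\setminus\{0\}$ by pointedness, contrary to robust efficiency. Moreover, $\varphi_n(\omega_0)<1/n^2$.

Apply Lemma 3.1 with $\varepsilon=\rho=1/n$ and $O=\{\varphi_n>0\}$. On $O$, the subgradients of $\varphi_n$ have the form $(0,v^*,0,v^*)$ with $\|v^*\|=1$. The Fréchet normal cone to a product is the product of the normal cones. We thus obtain unit vectors $v_n^*$ and sequences as in (3.2) such that
$$\|x_n^*\|+\|u_n^*\|+\|y_n^*-v_n^*\|+\|z_n^*-v_n^*\|\to0 .$$

Since $z_n+P\subset G(u_n)$ for large $n$, we have $z_n^*\in P^*$. A subsequence of $(z_n^*)$ converges weak\* to some $y^*\in P^*$. As $\|z_n^*\|\to1$, the SNC property gives $y^*\ne0$. In the limit, $0\in D_N^*F(\bar x,\bar y)(y^*)$ and $0\in D_N^*G(\bar x,0)(y^*)$. This finishes the proof when $G=K$. When $\dim Y<\infty$, Lemma 3.3 supplies the inclusion for $K$. $\square$

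**Remark 5.2** A robust efficient point is Pareto minimal for the fixed cone $K(\bar x)$. The inclusion for $F$ alone is therefore a Fermat rule of the known kind [16], and the proof follows the pattern of the extremal principle [12]. What Theorem 5.1 adds is that one multiplier satisfies both inclusions, which implies [9, Theorem 5.6].

## 6 Final comments

In [9], the ordering map enters the sharp problem as a second constraint, and alliedness is needed to separate it from the objective. Here the convex functions $p_r$ absorb the variation of the cones, so the fuzzy sum rule with one Lipschitz term is enough. For robust efficiency the two graphs form a product, and their normals separate without any qualification.

The results have two limits. First, the arc condition is proved equivalent to the limiting rule only in finite dimensions and for Fréchet normals to $W$. In reflexive spaces it characterizes the approximate rule for objectives with locally weakly closed graph. Second, when $\dim Y=\infty$ and alliedness fails, we prove the one-term inclusion (1.2) and make no claim about the two-term inclusion (1.1).
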